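# Elliptic problems on the cube and wide penalized neural networks: convergence from almost every initial point and error estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider coercive second order Dirichlet problems on $(0,1)^d$, discretized with a fully connected tanh or logistic network, a boundary penalty and $M$ Gauss nodes. The loss contains a penalty that confines the hidden weights and includes an arbitrarily weak nonconvex term. Suppose that the operator is self-adjoint, the solution is in $H^s$ and the data are in $W^{s-1,\infty}$, for an integer $s\ge2$. For $L$ hidden layers of width of order $M^L$ and suitable penalty constants, every second order stationary point has $H^1$ error $O(M^{-(s-1)/d})$. This order is optimal for deterministic methods using $M$ point values. Gradient descent on all parameters, with a small constant step, converges to such a point from almost every initial point of any given ball. For one wider hidden layer, a method with negative curvature steps attains the same order, up to logarithms, from every initial point in polynomially many steps. Nonsymmetric coercive operators are treated through a MinMax problem, with the same error bounds.

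*MSC:* 65N15, 65K10, 68T07

*Keywords:* Neural networks, Elliptic PDE, Gradient descent, Gauss quadrature, Error estimates

## 1. Introduction

The deep Ritz method [2] solves an elliptic problem by minimizing its energy over the parameters $\theta$ of a neural network $u_\theta$. Pousin [1] studies a fully discrete version on the cube, with Gauss quadrature of mesh size $\mu$, a boundary penalty $1/\eta$, and a penalty that keeps $\theta$ near a box. His Theorem 6 bounds the error of a minimizer in the penalized energy norm by

$$|||u_\theta-u|||^2\le C\big(|||v-u|||^2+\eta\big)+C(u_\theta,v)\,\mu , \tag{1}$$

where $v$ is a network that approximates the solution $u$. His Theorem 11 concerns a MinMax formulation for nonsymmetric operators.

The proof of (1) needs the loss at $u_\theta$ to be no larger than the loss at $v$. The gradient argument of [1, Lemma 5] yields at most a critical point, which need not have this property. For instance, with tanh and the initial point $\theta=0$, only the output bias can move, so all iterates are constant functions. In regression, sigmoid networks of arbitrary width even have suboptimal local minima [3,4]. An error estimate for the network that is actually computed therefore needs another argument.

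The estimates of [5,6] contain the optimization error as a term or a hypothesis, and those of [7] concern minimizers of a MinMax problem. Complete analyses start from a prescribed random initialization. Jiao, Li, Wu, Yang and Zhang [8] treat projected gradient descent with Monte Carlo sampling, for a Neumann problem on a smooth domain. For $u\in H^s$ and $H^1$ error $\varepsilon$, their sample size and number of subnetworks both exceed $\varepsilon^{-50(1+d/(s-1))}$. Hintermüller and Ning [9] cover nonsymmetric operators, for wide shallow networks on finite time intervals. Optimal Sobolev approximation orders are known when the hidden layer is fixed [10,11].

In this paper we keep the networks, the quadrature and the boundary penalty of [1], and change the penalty on the parameters. For self-adjoint operators we prove the following.

- If the network is wide enough, every second order stationary point nearly minimizes the discrete energy (Theorem 6). Gradient descent converges to such a point from almost every initial point (Lemma 7). An estimate that contains (1) holds at all these points (Theorem 9 and Remark 11).
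- For $u\in H^s$ and data in $W^{s-1,\infty}$, the error $\varepsilon$ is reached with $M=O(\varepsilon^{-d/(s-1)})$ nodes, which is optimal. The width is $O(M^L)$, so for one hidden layer there are $O(M)$ parameters (Corollary 10(a)).
- With one hidden layer of width $O(\varepsilon^{-(2d+1)/(s-1)})$ and as many nodes as before, both up to logarithms, a second order method reaches the error $\varepsilon$ from every initial point in polynomially many steps (Corollary 10(b)).

Theorem 13 extends these error bounds to nonsymmetric operators. We know of no earlier error estimate for these methods that holds at finite width, with all layers trained, for almost every initial point. We prove no step count for plain gradient descent, arithmetic is assumed exact, and the constants depend on $d$.

The proof combines several earlier ideas. Inactive neurons certify global optimality in [12,13], for homogeneous activations. Concave penalties limit the number of active neurons in [14], where local minimality also allows new neurons to be inserted. A penalty centred at a reference point pulls unused parameters back to that point, as observed in [15]. Here second order stationarity forces most neurons, in every layer, back to prescribed positions. These neurons then act as test functions for the residual. A discrete Remez inequality shows that any half of them is enough.

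Section 2 describes the networks, the penalty and the approximation tools. Section 3 deals with self-adjoint operators and Section 4 with nonsymmetric ones. The approximation lemmas are proved in two annexes.

## 2. Neural networks

Let $\Omega=(0,1)^d$, and let $\sigma$ be $\tanh$ or the logistic function. On $\mathbb R$ we have $\sigma'>0$ and $|\sigma|,|\sigma'|,|\sigma''|\le1$. On the strip $|\operatorname{Im}t|\le1$, $\sigma$ is holomorphic with $|\sigma|\le2$ and $|\sigma'|\le4$.

We use fully connected networks with $L\ge1$ hidden layers. The *row* $\theta_\nu$ of a neuron $\nu$ consists of its incoming weights and its bias. It defines an affine function $y_\nu$ of the previous layer. A hidden neuron returns $z_\nu=\sigma(y_\nu)$, and the output neuron $o$ returns $u_\theta=y_o$. We write $\theta_p$ for a single parameter, $\partial_p=\partial/\partial\theta_p$ and $D_i=\partial/\partial x_i$.

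The norm $\|v\|_{C^1}$ is the largest of the sup norms of $v$ and the $D_iv$ on $\overline\Omega$. For $0<\varrho\le1$ let

$$U_\varrho=\{x\in\mathbb C^d:\operatorname{dist}(x_i,[0,1])<\varrho\text{ for all }i\}.$$

Let $\mathcal A_\varrho$ be the space of bounded holomorphic functions on $U_\varrho$ that are real on $\Omega$, with sup norm $\|\cdot\|_\varrho$.

**Lemma 1.** *Suppose that $|\theta_\nu|_1\le X$ for all hidden $\nu$, where $X\ge1$. Then for all hidden $\nu$ and all $p$,*

$$\|y_\nu\|_{C^1},\ \|z_\nu\|_{C^1}\le X^L,\qquad \|\partial_pz_\nu\|_{C^1}\le(L+1)X^{2L-1},$$

*and $\|z_\nu\|_\varrho\le2$ for $\varrho\le(4X)^{-L}$.*

*Proof.* Induction on the layer $\ell$ of $\nu$ gives

$$|y_\nu|,\ |D_iy_\nu|\le X^\ell,\qquad|\partial_py_\nu|\le X^{\ell-1},\qquad|D_i\partial_py_\nu|\le\ell X^{2\ell-2}.$$

The induction step uses $D_i\partial_pz_\nu=\sigma''D_iy_\nu\,\partial_py_\nu+\sigma'D_i\partial_py_\nu$, which is bounded by $(\ell+1)X^{2\ell-1}$.

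Now move a point of $\overline\Omega$ by less than $\varrho$ in each complex coordinate. By induction, $y_\nu$ moves by at most $X(4X)^{\ell-1}\varrho\le1/4$. Hence it stays in the strip. ∎

In particular, every network of any architecture belongs to some $\mathcal A_\varrho$.

### 2.1. Anchors and the parameter penalty

Fix $n$ pairs $(w_j,t_j)\in\mathbb R^d\times\mathbb R$, called *anchors*. The last hidden layer has $n$ neurons, and each earlier one has $dn$. We divide the hidden neurons into $n$ *channels*, each with one neuron in the last hidden layer and $d$ neurons in each earlier layer. The channels only serve to define a reference point $\theta^*$. All weights, including those between channels, are trained.

At $\theta^*$, the $i$th neuron of a channel in a layer $\ell<L$ has weight $1$ on the $i$th neuron of that channel in layer $\ell-1$. The last neuron of channel $j$ has bias $t_j$ and weights $w_j$ on the $d$ neurons of its channel in layer $L-1$. Here layer $0$ consists of $x_1,\dots,x_d$ and is shared by all channels. All other entries of $\theta^*$, including the output row, are zero. Thus at $\theta^*$ channel $j$ computes

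$$\varphi_j=\sigma(w_j\cdot\zeta+t_j),\qquad\zeta(x)=(\varsigma(x_1),\dots,\varsigma(x_d)),$$

where $\varsigma$ is the $(L-1)$-fold composition of $\sigma$.

For $\tau>0$ put $\psi(t)=t^2/\sqrt{\tau^2+t^2}$. Then

$$\psi'(t)=\frac{t(t^2+2\tau^2)}{(\tau^2+t^2)^{3/2}},\qquad\psi''(t)=\frac{\tau^2(2\tau^2-t^2)}{(\tau^2+t^2)^{5/2}}.$$

It follows that

$$|t|-\tau\le\psi(t)\le|t|,\qquad t\psi'(t)\ge\psi(t)\ge0,\qquad|\psi'(t)|\le2, \tag{2}$$

$$|\psi'(t)|\ge1\quad\text{and}\quad\psi''(t)\le-\frac{\tau^2}{4|t|^3}\qquad\text{for }|t|\ge2\tau. \tag{3}$$

Let $0<\lambda\le1$ and $\beta>0$, and let $B\ge3$ satisfy $B\ge2+\max_\nu|\theta^*_\nu|_1$. The penalty is

$$P(\theta)=\lambda\sum_\nu\Delta_\nu+\beta\sum_{\nu\ne o}(\Delta_\nu-B)_+^{2L+1},\qquad\Delta_\nu=\sum_{p\text{ in row }\nu}\psi(\theta_p-\theta_p^*). \tag{4}$$

The second sum plays the part of the box penalty of [1]. Where it vanishes, $P(\theta)\le\lambda|\theta-\theta^*|_1$, and $\lambda$ may be arbitrarily small. The point $\theta^*$ is unrelated to the initial point of the training.

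### 2.2. Approximation and numerical integration

Given an integer $N\ge1$ and a number $K\ge1$, let $\kappa(v)$ be the supremum of $|r(v)|$ over all linear forms $r$ on $C^1(\overline\Omega)$ such that

$$|r(w)|\le3K^2\|w\|_{C^1}\ \text{ for all }w,\qquad|r(\varphi_j)|\le3\lambda\ \text{ for all but at most $N$ indices }j. \tag{5}$$

This measures, in dual form, how well $v$ is approximated by the $\varphi_j$ after any $N$ of them have been removed. We use two families of anchors.

*Grid anchors.* Let $m$ be the least integer with $m^d\ge2N$ and $m\ge2^d(1+\log(1/\lambda))$, and let $n=m^d$. The $w_j$ run through $\rho_0\{1/m,2/m,\dots,1\}^d$, where $\rho_0=2^{-d(d+6)}/(4d)$. All biases equal $t_*$, with $t_*=\pi/(2\sqrt3)$ for tanh and $t_*=\pi/\sqrt3$ for the logistic function.

**Lemma 2.** *For each $\varrho\in(0,1]$ there are $\gamma\in(0,1]$ and $C$, depending only on $d,L,\varrho$, such that the grid anchors satisfy*

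$$\kappa(v)\le CK^2\lambda^\gamma\|v\|_\varrho\qquad\text{for all }v\in\mathcal A_\varrho .$$

*Proof.* See Annex A. ∎

*Fourier anchors.* Let $L=1$, and let $k,H\ge1$ be integers. List $N+1$ times each pair $(\pi\xi,t)$ with $\xi\in\mathbb Z^d$, $|\xi|_\infty\le k$, $t\in H^{-1}\mathbb Z$ and $|t|\le\pi dk+H+1$.

Let $\mathcal T_k$ be the space of real trigonometric polynomials $v=\sum_{|\xi|_\infty\le k}\hat v_\xi e^{i\pi\xi\cdot x}$.

**Lemma 3.** *The Fourier anchors satisfy, with $C$ depending only on $d$,*

$$\kappa(v)\le C\big((k+H)\lambda+K^2ke^{-H}\big)\sum_\xi|\hat v_\xi|\qquad\text{for all }v\in\mathcal T_k.$$

**Lemma 4.** *Let $u\in H^s(\Omega)\cap H^1_0(\Omega)$, with $s\ge2$ an integer. For each $k\ge1$ there is $v\in\mathcal T_k$ that vanishes on $\partial\Omega$ and satisfies*

$$\|u-v\|_{H^1}\le Ck^{1-s}\|u\|_{H^s},\qquad\sum_\xi|\hat v_\xi|\le Ck^{d/2}\|u\|_{H^s}.$$

*Proofs.* See Annex B. ∎

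We shall use Bernstein's estimate [16, Theorem 8.1] in each variable. If $F$ is holomorphic and bounded by $S$ on a product of closed Bernstein ellipses with parameter $R>1$, then its tensor Chebyshev coefficients satisfy

$$|F_\alpha|\le2^dSR^{-|\alpha|}. \tag{6}$$

Divide $\Omega$ into cubes of side $\mu\le1$. Let $Q$ be the tensor Gauss rule with $q\ge1$ points per direction in each cube, and $Q_\partial$ the corresponding rule on $\partial\Omega$. For continuous $f$, let $E(f)$ be its uniform distance to the piecewise polynomials of degree at most $q$ in each variable. Put

$$\omega=\varrho^{-d-2}(1+\varrho/\mu)^{-q}.$$

**Lemma 5.** *For $f\in C(\overline\Omega)$ and $F\in\mathcal A_{\varrho/2}$, with $C$ depending only on $d$,*

$$\Big|Q(fF)-\int_\Omega fF\Big|\le E(f)\Big(Q(|F|)+\int_\Omega|F|\Big)+C\|f\|_\infty\varrho^2\omega\|F\|_{\varrho/2},$$

$$\Big|Q_\partial(F)-\int_{\partial\Omega}F\Big|\le C\varrho^2\omega\|F\|_{\varrho/2}.$$

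*Proof.* The Bernstein ellipse with parameter $R=1+\varrho/\mu$ of an interval of length $\mu$ lies at distance less than $\varrho/2$ from that interval. Let $\tilde F$ be, on each cube, the Chebyshev truncation of $F$ to degree $q-1$ in each variable. By (6),

$$\|F-\tilde F\|_\infty\le2^dd\,R^{-q}(1-1/R)^{-d}\|F\|_{\varrho/2}\le C\varrho^2\omega\|F\|_{\varrho/2}.$$

Let $\tilde f$ attain $E(f)$, so that $\|\tilde f\|_\infty\le2\|f\|_\infty$. Write $fF=(f-\tilde f)F+\tilde f(F-\tilde F)+\tilde f\tilde F$. The rule $Q$ is exact on $\tilde f\tilde F$, and $Q_\partial$ is exact on $\tilde F$. Both estimates follow. ∎

## 3. The case of self-adjoint elliptic operators

We first study the training for a general quadratic loss, since the result is needed again in Section 4. Let

$$J(v)=\tfrac12\langle v,v\rangle-f(v),\qquad v\in C^1(\overline\Omega).$$

Here $\langle\cdot,\cdot\rangle$ is a symmetric positive semidefinite bilinear form and $f$ is linear. Both depend only on values and gradients at $M$ given nodes. With $|v|_*=\langle v,v\rangle^{1/2}$, assume that

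$$|v|_*\le K\|v\|_{C^1},\qquad|f(v)|\le K|v|_*. \tag{7}$$

Define

$$\Phi(\theta)=J(u_\theta)+P(\theta),\qquad r_\theta(v)=\langle u_\theta,v\rangle-f(v).$$

The function $\Phi$ is $C^2$ with locally Lipschitz Hessian. We call $\theta$ *$\delta$-stable* if $|\nabla\Phi(\theta)|\le\delta$ and $\nabla^2\Phi(\theta)\succeq-\delta I$. The $0$-stable points are the second order stationary points, and they include all local minimizers.

From now on $N=2\big((d+1)(M+1)\big)^L$. The constants are subject to

$$\beta\ge\frac{\Gamma K^4}{\lambda},\qquad0<\tau\le\frac{\lambda^2}{\Gamma K^4n},\qquad0\le\delta\le\frac{\tau^2\lambda^4}{\Gamma K^6}, \tag{8}$$

where $\Gamma=(C_0B)^{C_0}$ and $C_0=C_0(d,L)$ is sufficiently large.

**Theorem 6.** *Assume (7) and (8), with any anchors. Every $\delta$-stable point satisfies $\|u_\theta\|_\varrho\le6K^2/\lambda$ for $\varrho\le(8B)^{-L}$, and*

$$J(u_\theta)-J(v)\le r_\theta(u_\theta-v)\le\lambda+\kappa(v)\qquad\text{for all }v\in C^1(\overline\Omega). \tag{9}$$

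*Proof.* Write $r=r_\theta$. The symbol $\Gamma_1$ denotes varying quantities $CB^C$, where $C=C(d,L)$ does not depend on $C_0$. We take $C_0$ so large that $\Gamma$ exceeds the required multiples of all of them.

Call $p$ *displaced* if $|\theta_p-\theta_p^*|>2\tau$. A row has at most $2dn$ entries, and (8) gives $4dn\tau\le1$ and $\delta\le\lambda/2$. By (2), $|\theta_\nu-\theta^*_\nu|_1\le\Delta_\nu+1$, and a row without displaced entries has $\Delta_\nu\le1$.

Write $P=\sum_\nu G_\nu(\Delta_\nu)$, where $G_\nu'\ge\lambda$. For $p$ in row $\nu$,

$$\partial_p\Phi=r(\partial_pu_\theta)+G_\nu'(\Delta_\nu)\,\psi'(\theta_p-\theta_p^*). \tag{10}$$

Hence (3) gives

$$G_\nu'(\Delta_\nu)\le\delta+|r(\partial_pu_\theta)|\qquad\text{if $p$ is displaced.} \tag{11}$$

*Step 1: the output row is bounded.* The function $u_\theta$ is linear in $\theta_o$, and $\theta_o^*=0$. Multiply (10) by $\theta_p$, sum over the output row and use (2). This gives $r(u_\theta)+\lambda\Delta_o\le\delta(\Delta_o+1)$, so

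$$|u_\theta|_*^2-K|u_\theta|_*+\tfrac\lambda2\Delta_o\le r(u_\theta)+\tfrac\lambda2\Delta_o\le\delta.$$

Therefore $|u_\theta|_*\le2K$ and $\Delta_o\le1+K^2/(2\lambda)$. We obtain

$$r(u_\theta)\le\lambda,\qquad|\theta_o|_1\le3K^2/\lambda,\qquad|r(w)|\le3K^2\|w\|_{C^1}. \tag{12}$$

*Step 2: the hidden rows are bounded.* Let $B+t$ be the largest $\Delta_\nu$ among hidden neurons, and suppose that $t>1$. All hidden rows then have $\ell^1$ norm at most $t+2B-1\le3Bt$. A row attaining the maximum has a displaced entry. By (11), (12) and Lemma 1,

$$\beta t^{2L}\le\delta+9K^4\lambda^{-1}(L+1)(3Bt)^{2L-1},$$

which contradicts (8). So $\Delta_\nu\le B+1$ and $|\theta_\nu|_1\le2B$ for every hidden $\nu$. The bound on $\|u_\theta\|_\varrho$ now follows from Lemma 1 and (12). Also $|\theta_p-\theta^*_p|\le3BK^2/\lambda$ for all $p$.

*Step 3: each row has at most $(d+1)M+1$ displaced entries.* Suppose that row $\nu$ has more. Then there is a unit vector $\xi$, supported on the displaced entries of this row, with the following two properties.

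- The function $\sum_p\xi_p\partial_py_\nu$ and its gradient vanish at the $M$ nodes.
- $\sum_p\xi_p\psi'(\theta_p-\theta_p^*)=0$.

Indeed, these are $(d+1)M+1$ homogeneous linear conditions.

The function $y_\nu$ is linear in its own row. So its values and gradients at the nodes are constant along the line $\theta+t\xi$. By the chain rule the same holds for the network, and $J$ is constant along this line. The second property removes the term containing $G_\nu''$ from the second derivative of $P$. By (3),

$$\xi^T\nabla^2\Phi(\theta)\xi=G_\nu'(\Delta_\nu)\sum_p\psi''(\theta_p-\theta_p^*)\,\xi_p^2\le-\frac{\lambda^4\tau^2}{108B^3K^6}<-\delta.$$

This contradicts $\delta$-stability.

*Step 4: most rows have no displaced entry.* Declare the output neuron *live*. Going backwards, declare a hidden neuron live if it is joined to a live neuron of the next layer by a weight $p$ that is displaced or has $\theta_p^*\ne0$. Call all other neurons *idle*. By Step 3, one live neuron makes at most $(d+1)M+1+d=(d+1)(M+1)$ neurons of the previous layer live. Hence at most $N$ hidden neurons are live.

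Let $p$ lie in the row of an idle neuron, and let $\nu$ be live. If $\nu$ is in the first layer, then $\partial_py_\nu=0$. Otherwise each weight from an idle neuron to $\nu$ has modulus at most $2\tau$, and Lemma 1 gives

$$\|\partial_py_\nu\|_{C^1}\le\Gamma_1n\tau+|\theta_\nu|_1\max_{\nu'}\|\partial_pz_{\nu'}\|_{C^1}.$$

The maximum is over the live neurons of the previous layer, and is zero if there are none. Moreover $\|\partial_pz_{\nu'}\|_{C^1}\le(1+(2B)^L)\|\partial_py_{\nu'}\|_{C^1}$. Induction over the layers and (12) give $\|\partial_pu_\theta\|_{C^1}\le\Gamma_1n\tau K^2/\lambda$. Thus

$$|r(\partial_pu_\theta)|\le3\Gamma_1K^4n\tau/\lambda<\lambda/2 .$$

Since $G'\ge\lambda$ and $\delta\le\lambda/2$, (11) shows that $p$ is not displaced.

*Step 5: the idle channels test the residual.* All but at most $N$ channels consist of idle neurons only. Let $j$ be such a channel. By Step 4, each of its rows satisfies $|\theta_\nu-\theta_\nu^*|_1\le4dn\tau$.

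Let $z$ be the vector of outputs of the previous layer, with $1$ appended, and let a star denote values at $\theta^*$. Then

$$y_\nu-y_\nu^*=(\theta_\nu-\theta_\nu^*)\cdot z+\theta_\nu^*\cdot(z-z^*),$$

and the last term involves channel $j$ only. Also $\|z_\nu-z^*_\nu\|_{C^1}\le(1+(2B)^L)\|y_\nu-y_\nu^*\|_{C^1}$. By induction, the output $z_j$ of the last neuron of the channel satisfies $\|z_j-\varphi_j\|_{C^1}\le\Gamma_1n\tau$.

Formula (10) for the output weight of this neuron gives $|r(z_j)|\le\delta+2\lambda$. Therefore

$$|r(\varphi_j)|\le\delta+2\lambda+3K^2\Gamma_1n\tau\le3\lambda.$$

So $r$ satisfies (5), and $|r(v)|\le\kappa(v)$. With (12), this proves the second inequality of (9). The first follows from the convexity of $J$. ∎

With grid anchors, (9) and Lemma 2 compare $u_\theta$ with every network $v$, of any architecture. The excess energy tends to zero with $\lambda$, while the width is only $O(M^L+\log^d(1/\lambda))$.

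Stable points can be computed by two standard algorithms.

- *Gradient descent:* $\theta\leftarrow\theta-h\nabla\Phi(\theta)$.
- *Descent with negative curvature steps*, for $\delta>0$ and a constant $\Lambda\ge1$. If $|\nabla\Phi|>\delta$, take a gradient step with $h=1/\Lambda$. Otherwise, if the Hessian has an eigenvalue below $-\delta$, move by $\delta\xi/\Lambda$, where $\xi$ is a corresponding unit eigenvector with $\xi\cdot\nabla\Phi\le0$. If neither case occurs, stop.

**Lemma 7.** *Assume (7) and (8). Then $\Phi$ has a minimizer, and for each $R>0$ the following holds.*

*(a) For every sufficiently small $h>0$, gradient descent converges to a critical point from every $\theta^0$ with $|\theta^0|\le R$. For almost every such $\theta^0$, the limit is $0$-stable.*

*(b) Let $\delta>0$. For a suitable $\Lambda$, the second algorithm stops at a $\delta$-stable point from every $\theta^0$ with $|\theta^0|\le R$. It takes at most $((1+R)\beta/\delta)^C$ steps, where $C=C(d,L)$.*

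*Proof.* We have $J\ge-K^2/2$ and $P\ge\lambda\sum_p(|\theta_p-\theta_p^*|-\tau)$. So $\Phi$ is coercive and has a minimizer. Let $S=\{\Phi\le\max_{|\theta|\le R}\Phi\}$, and let $S'$ be a closed ball containing all points within distance $1$ of $S$.

(a) Multiply $\Phi$ by a smooth compactly supported function equal to $1$ near $S'$. Let $\Lambda$ bound the gradient and the Hessian of the product, and take $h<1/\Lambda$. A step from a point of $S$ stays in $S'$ and decreases $\Phi$ by at least $h|\nabla\Phi|^2/2$. So the iterates remain in $S$ and are not affected by the cutoff.

The function $\Phi$ is definable in the o-minimal structure $\mathbb R_{\exp}$, so it has the Kurdyka–Łojasiewicz property [17]. Under this property, a bounded gradient sequence with the above decrease converges to a critical point [18, Theorem 2.9].

Finally we apply [19] to the product. For a $C^2$ function with Hessian bounded by $\Lambda$ and for $h<1/\Lambda$, consider the initial points from which gradient descent converges to a critical point with a negative Hessian eigenvalue. By [19], they form a null set.

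(b) Let $\Lambda\ge1$ bound $|\nabla\Phi|$ and the Lipschitz constants of $\nabla\Phi$ and $\nabla^2\Phi$ on $S'$. Each step has length at most $1$. By Taylor's formula it decreases $\Phi$ by at least $\delta^3/(3\Lambda^2)$. So there are at most $3\Lambda^2\delta^{-3}(\Phi(\theta^0)+K^2)$ steps.

The network has $O(n^2)$ parameters. For fixed depth, its parameter derivatives of order at most three are bounded in $C^1$ by polynomials in $n$ and $|\theta|$. Also $|\psi''|\le C/\tau$ and $|\psi'''|\le C/\tau^2$. Hence $\Phi(\theta^0)$, the radius of $S'$ and $\Lambda$ can be bounded by polynomials in $R,\beta,n,B,K,1/\lambda,1/\tau$. By (8), the last five quantities are at most $1/\delta$. ∎

We now turn to the boundary value problem

$$Au:=-\sum_{i,j}D_i(a_{ij}D_ju)+b\cdot\nabla u+a_0u=g\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{13}$$

The *data* are the $a_{ij}$, the components of $b$, $a_0$ and $g$. We assume that the $a_{ij}$ are Lipschitz, that $b\in C^1(\overline\Omega)^d$, that $a_0,g\in C(\overline\Omega)$, and that for some $\alpha\in(0,1/2]$

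$$\sum_{i,j}a_{ij}\xi_i\xi_j\ge\alpha|\xi|^2,\qquad a_0-\tfrac12\operatorname{div}b\ge\alpha.$$

Since $\Omega$ is convex, (13) has a unique solution $u\in H^2\cap H^1_0$ [20, Chapter 3]. By the self-adjoint case we mean $a_{ij}=a_{ji}$ and $b=0$. Define

$$a(v,w)=\int_\Omega\Big(\sum_{i,j}a_{ij}D_jv\,D_iw+(b\cdot\nabla v)w+a_0vw\Big)+\frac1\eta\int_{\partial\Omega}vw,$$

$$|||v|||^2=\|v\|_{H^1(\Omega)}^2+\frac1\eta\|v\|_{L^2(\partial\Omega)}^2,\qquad0<\eta\le1.$$

Replacing the integrals by $Q$ and $Q_\partial$ defines $a^G$ and $|||\cdot|||_G$. Let $M$ be the total number of nodes of the two rules, and put $K=1/\eta$. In the self-adjoint case the discrete problem is

$$\min_\theta\ \Phi(\theta),\qquad\Phi(\theta)=\tfrac12a^G(u_\theta,u_\theta)-Q(gu_\theta)+P(\theta). \tag{14}$$

Let $E$ be the largest value of $E(f)$ as $f$ runs through the data. For $\varrho\le(8B)^{-L}$ and $v\in\mathcal A_\varrho$ define

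$$\mathcal E(v)^2=|||v-u|||^2+\eta+E^2+\lambda+\kappa(v)+\frac\omega\eta\Big(\|v\|_\varrho+\frac1{\eta^2\lambda}\Big)^2. \tag{15}$$

In Lemma 8 and Theorems 9 and 13, the constants depend only on $d$ and the data.

**Lemma 8.** *Let $A$ be as in (13), self-adjoint or not. Let $v,w\in\mathcal A_\varrho$ with $\|w\|_\varrho\le6/(\eta^2\lambda)$. Put $e=w-v$ and $\mathcal E=\mathcal E(v)$. Then*

$$\big|\,|||e|||_G^2-|||e|||^2\big|\le C\mathcal E^2, \tag{16}$$

$$|a^G(e,e)-a(e,e)|\le CE\,|||e|||^2+C\mathcal E^2, \tag{17}$$

$$|a^G(v,e)-Q(ge)|\le C\mathcal E\,|||e|||_G+C\mathcal E^2. \tag{18}$$

*Proof.* Let $S=\|v\|_\varrho+6/(\eta^2\lambda)$, so that $S^2\omega/\eta\le36\mathcal E^2$. Let $F_1,F_2$ be any of the functions $1,v,e,D_iv,D_ie$. By Cauchy's estimate, they are bounded by $2S/\varrho$ on $U_{\varrho/2}$.

By Lemma 5, the quadrature error in each boundary term, with its factor $1/\eta$, is at most $C\mathcal E^2$. Lemma 5 with $f=1$ gives $|Q(F_1^2)-\|F_1\|_{L^2}^2|\le C\mathcal E^2$, and (16) follows. If $f$ is one of the data, Lemma 5 and the Cauchy–Schwarz inequality give

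$$\Big|Q(fF_1F_2)-\int_\Omega fF_1F_2\Big|\le CE(\|F_1\|_{L^2}+\mathcal E)(\|F_2\|_{L^2}+\mathcal E)+C\mathcal E^2.$$

Since $E\le C$, this proves (17).

We also have $E\le\mathcal E$ and $|||v|||\le C+\mathcal E$. So the quadrature error in $a^G(v,e)-Q(ge)$ is at most $C\mathcal E(|||e|||+\mathcal E)$. With $\mathbf n$ the outer normal, Green's formula gives

$$a(v,e)-\int_\Omega ge=a(v-u,e)+\int_{\partial\Omega}\sum_{i,j}a_{ij}D_ju\,\mathbf n_i\,e.$$

The right side has modulus at most $C(|||v-u|||+\sqrt\eta\,\|u\|_{H^2})\,|||e|||$. Now (18) follows from (16). ∎

**Theorem 9.** *Let $A$ be self-adjoint. There are $\eta_0,C>0$ with the following property. Let $\eta\le\eta_0$, and let (8) hold with $K=1/\eta$. Then (14) has a solution, and every $\delta$-stable point of $\Phi$ satisfies*

$$|||u_\theta-u|||\le C\,\mathcal E(v)\qquad\text{for all }\varrho\le(8B)^{-L}\text{ and }v\in\mathcal A_\varrho . \tag{19}$$

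*Lemma 7 applies to (14). Thus (19) holds for the limit of gradient descent from almost every initial point of a given ball, if the step is small enough. It holds for the output of the second algorithm from every initial point.*

*Proof.* The Gauss weights are positive, so

$$\alpha|||w|||_G^2\le a^G(w,w)\le C\eta^{-1}\|w\|_{C^1}^2,\qquad|Q(gw)|\le\|g\|_\infty|||w|||_G.$$

For small $\eta$, (7) therefore holds with $\langle\cdot,\cdot\rangle=a^G$, $f(w)=Q(gw)$ and $K=1/\eta$. So Theorem 6 and Lemma 7 apply.

Let $\theta$ be $\delta$-stable and $e=u_\theta-v$. Theorem 6 allows us to use Lemma 8 with $w=u_\theta$. By (9) and (18),

$$\alpha|||e|||_G^2\le a^G(e,e)=r_\theta(e)-\big(a^G(v,e)-Q(ge)\big)\le C\mathcal E|||e|||_G+C\mathcal E^2.$$

Hence $|||e|||_G\le C\mathcal E$. Then (16) and the triangle inequality give (19). ∎

**Corollary 10.** *Let $u\in H^s(\Omega)$ and let the data be in $W^{s-1,\infty}(\Omega)$, with $s\ge2$ an integer. Take $\mu=1$, $\varrho=(8B)^{-L}$ and equality in the bounds (8) for $\beta,\tau,\delta$.*

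*(a) Fix $L\ge1$ and $B\ge5$. Use grid anchors, with $\lambda=(1+\varrho)^{-q/4}$ and $\eta=\lambda^{\gamma/4}$, where $\gamma$ comes from Lemma 2. For large $q$ there is $v\in\mathcal A_\varrho$ with*

$$\mathcal E(v)\le CM^{-(s-1)/d},\qquad\text{and}\qquad n\le CM^L.$$

*If $u$ and the data are analytic on $\overline\Omega$, one can have $\mathcal E(v)\le C\exp(-cM^{1/d})$.*

*(b) Let $L=1$. Use Fourier anchors, with*

$$\eta=k^{-2s},\qquad\lambda=k^{-2s-d-1},\qquad H=\lceil(6s+d+1)\log k\rceil,$$

$$B=2\pi dk+H+3,\qquad q=\lceil C_1k\log k\rceil,$$

*where $C_1=C_1(d,s)$ is large. For large $k$ there is $v\in\mathcal A_\varrho$ with*

$$\mathcal E(v)\le Ck^{1-s},\qquad\text{and}\qquad M\le C(k\log k)^d,\quad n\le Ck^{2d+1}(\log k)^{d+1}.$$

*The bound in Lemma 7(b) is then at most $((1+R)k)^{C(d,s)}$.*

*The constants do not depend on $q$ or $k$. For self-adjoint $A$, the bounds on $\mathcal E(v)$ also hold for $\|u_\theta-u\|_{H^1}$ at every $\delta$-stable point of (14).*

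*Proof.* Here $M=q^d+2dq^{d-1}$, and Jackson's theorem gives $E\le Cq^{1-s}$. The polynomial $v\in\mathcal T_k$ of Lemma 4 vanishes on $\partial\Omega$, so

$$|||v-u|||\le Ck^{1-s},\qquad\|v\|_\varrho\le Ck^{d/2}e^{\pi dk\varrho}.$$

(a) Take $k=\lfloor cq\rfloor$, with $c>0$ so small that $\|v\|_\varrho\le C/\eta$. Lemma 2 gives $\kappa(v)\le C\eta^{-3}\lambda^\gamma=C\eta$. We have $\omega\le C\lambda^4$ and $\lambda\le\eta^4$, so the last term of (15) is at most $C\lambda^2\eta^{-5}\le C\eta$. Since $\eta$ decays exponentially in $q$, we get $\mathcal E(v)\le Cq^{1-s}$. The bound on $n$ follows from $\log(1/\lambda)\le q$.

In the analytic case, $E\le Ce^{-cq}$ and $u=\tilde u\prod_ix_i(1-x_i)$ with $\tilde u$ analytic on $\overline\Omega$. Define $v$ by replacing $\tilde u$ with its Chebyshev truncation of degree $k$. Then $|||v-u|||\le Ce^{-ck}$ and $\|v\|_\varrho\le Ce^{Ck}$, and the same argument applies.

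(b) Here $\varrho\asymp1/k$, so $\|v\|_\varrho\le Ck^{d/2}$. Lemma 3 gives $\kappa(v)\le Ck^{-2s}$. The last term of (15) is at most $Ck^{C(d,s)}(1+\varrho)^{-q}$, which is $O(k^{-2s})$ for large $C_1$. This proves the bound on $\mathcal E(v)$. The number of anchors is at most $Ck^dH(k+H)(N+1)$. Finally, $\beta$ and $1/\delta$ are bounded by powers of $k$. ∎

**Remark 11.** Theorem 9 contains an estimate of the form (1). Fix $\eta$, $q$ and a network $v$ of any architecture, and suppose that the data are Lipschitz. With grid anchors, Lemma 2 gives a $\lambda$, independent of $\mu$, such that $\lambda+\kappa(v)\le\eta$. Then

$$|||u_\theta-u|||^2\le C\big(|||v-u|||^2+\eta+\mu^2\big)+C'\mu^q,$$

where $C'$ depends neither on $\mu$ nor on the computed network. Neither global minimality of $\theta$ nor a box containing the parameters of $v$ is assumed. In return, the width grows with the number of nodes.

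**Remark 12.** The order in Corollary 10(a) is optimal for deterministic methods that use $M$ values of $g$. The argument is classical. Let $A=-\Delta+1$, and divide $(1/4,3/4)^d$ into at least $2M$ equal cubes of side $h\asymp M^{-1/d}$. In each cube whose interior contains no node, put a smooth nonnegative bump of height $ch^{s-1}$, and let $g$ be the sum. Then $g$ is bounded in $W^{s-1,\infty}$, and $u$ is bounded in $H^s$ by odd reflection. Testing with $\prod_i\sin\pi x_i$ gives $\|u\|_{H^1}\ge ch^{s-1}$. The method cannot distinguish $g$ from $-g$.

## 4. The case of nonsymmetric elliptic operators

Let $A$ be the general operator (13). Choose $\bar\alpha\ge1$, depending only on the data, such that $|a^G(v,w)|\le\bar\alpha\,|||v|||_G|||w|||_G$. Put $\vartheta=\alpha/(4\bar\alpha^2)$. For two networks $w$ and $z$, consider

$$\min_w\max_z\ \mathcal L(w,z),\qquad\mathcal L(w,z)=\vartheta\big[a^G(w,w-z)-Q(g(w-z))\big]-\tfrac12|||w-z|||_G^2 .$$

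On $H^1_0$ and with exact integrals, the inner maximum is $\vartheta^2\|Aw-g\|_{H^{-1}}^2/2$. So the continuous problem is equivalent to the MinMax problem of [1]. The discrete problems differ, because the test function is now a difference of two networks, as in [7].

The inner maximum is Fukushima's regularized gap function [21], used with networks in [22]. The iteration below is of Zarantonello type, like the iterative deep Ritz method [23]. Theorem 6 allows us to solve each inner problem only to a stable point.

Let $(\cdot,\cdot)_G$ be the bilinear form of $|||\cdot|||_G^2$. Up to a term independent of $z$, the function $-\mathcal L(w,z)$ equals

$$J_w(z)=\tfrac12|||z|||_G^2-(w,z)_G+\vartheta\big[a^G(w,z)-Q(gz)\big].$$

The algorithm is as follows.

- Set $u_0=0$.
- Given $u_i$, run an ascent on $\theta\mapsto\mathcal L(u_i,u_\theta)-P(\theta)$, to obtain a $\delta$-stable point $\theta$ of $J_{u_i}(u_\theta)+P(\theta)$.
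- Set $u_{i+1}=u_\theta$.

**Theorem 13.** *There are $\varepsilon_0,C>0$ with the following property. Let (8) hold with $K=1/\eta$, and suppose that $\mathcal E(v)\le\varepsilon_0$ for some $v\in\mathcal A_\varrho$, where $\varrho\le(8B)^{-L}$. Then every $J_{u_i}$ satisfies (7), so each ascent can be carried out by either algorithm of Lemma 7. Whichever $\delta$-stable points are obtained,*

$$|||u_i-u|||\le C\Big(\mathcal E(v)+(1+\alpha\vartheta/2)^{-i/2}\Big)\qquad\text{for all }i\ge0.$$

*In particular, under the hypotheses of Corollary 10, its algebraic error bounds hold after $O(\log M)$ ascents.*

*Proof.* Write $\mathcal E=\mathcal E(v)$ and $e_i=u_i-v$. Note that $\eta\le\varepsilon_0^2$ and $E\le\varepsilon_0$. For small $\varepsilon_0$ we have $\eta\|b\|_\infty\le1$, and integration by parts gives

$$a(e,e)=\int_\Omega\Big(\sum_{j,l}a_{jl}D_le\,D_je+\big(a_0-\tfrac12\operatorname{div}b\big)e^2\Big)+\int_{\partial\Omega}\Big(\frac1\eta+\frac{b\cdot\mathbf n}2\Big)e^2\ge\alpha|||e|||^2.$$

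By (16) and (17), after reducing $\varepsilon_0$, every $e$ as in Lemma 8 satisfies

$$a^G(e,e)\ge\tfrac\alpha2|||e|||_G^2-C\mathcal E^2. \tag{20}$$

Suppose that $J_{u_i}$ satisfies (7). By Theorem 6, Lemma 8 applies to $e_{i+1}$, and (9) gives

$$(e_{i+1}-e_i,e_{i+1})_G+\vartheta a^G(e_i,e_{i+1})+\vartheta\big[a^G(v,e_{i+1})-Q(ge_{i+1})\big]\le\mathcal E^2. \tag{21}$$

Put $X=|||e_{i+1}|||_G$ and $Y=|||e_{i+1}-e_i|||_G$. The first term of (21) equals $\frac12(X^2+Y^2-|||e_i|||_G^2)$. By (20) and the choice of $\vartheta$, the second term is at least

$$\tfrac{\alpha\vartheta}2X^2-C\mathcal E^2-\vartheta\bar\alpha XY\ge\tfrac{3\alpha\vartheta}8X^2-\tfrac12Y^2-C\mathcal E^2.$$

By (18), the third term is at least $-\frac{\alpha\vartheta}8X^2-C\mathcal E^2$. Adding these bounds gives

$$(1+\alpha\vartheta/2)\,|||e_{i+1}|||_G^2\le|||e_i|||_G^2+C_2\mathcal E^2, \tag{22}$$

where $C_2$ depends only on $d$ and the data.

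We now prove by induction that

$$|||e_i|||_G^2\le(1+\alpha\vartheta/2)^{-i}|||v|||_G^2+\frac{2C_2}{\alpha\vartheta}\mathcal E^2. \tag{23}$$

This holds for $i=0$. Taking $w=0$ in (16) shows that $|||v|||_G\le C$ when $\varepsilon_0\le1$. So (23) implies $|||u_i|||_G\le C$, with $C$ independent of $i$ and $\eta$. The linear part of $J_{u_i}$ is then bounded by

$$\big((1+\vartheta\bar\alpha)|||u_i|||_G+\vartheta\|g\|_\infty\big)|||z|||_G\le C|||z|||_G.$$

Also $|||z|||_G\le C\eta^{-1/2}\|z\|_{C^1}$. Hence, for small $\varepsilon_0$, $J_{u_i}$ satisfies (7) with $K=1/\eta$. So (22) holds, and it gives (23) for $i+1$.

The theorem follows from (23), (16) and $|||v-u|||\le\mathcal E$. ∎

## Annex A

*Proof of Lemma 2.* In this annex $\alpha$ is a multi-index and $\Theta=2^{d(d+6)}$. The idea of recovering monomials from Taylor coefficients in the weights is taken from Mhaskar [24]. Step 2 is an elementary discrete Remez inequality; see Yomdin [25] for general ones.

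*Step 1: the Taylor coefficients of $\sigma$.* Let $\sigma_j=\sigma^{(j)}(t_*)/j!$. Cauchy's estimate gives $|\sigma_j|\le2$. We claim that $|\sigma_j|\ge c^{j+1}$ for some $c>0$.

For tanh and $j\ge1$, the partial fraction expansion gives

$$\sigma_j=(-1)^j\sum_{l\in\mathbb Z}\big(t_*-i\pi(l+\tfrac12)\big)^{-j-1}.$$

Put $c_*=\sqrt3/\pi$, so that $t_*\pm i\pi/2=c_*^{-1}e^{\pm i\pi/3}$. The terms $l=0$ and $l=-1$ add up to $2c_*^{j+1}\cos((j+1)\pi/3)$, which has modulus at least $c_*^{j+1}$. The other terms contribute at most

$$2c_*^{j+1}\sum_{l\ge1}\big(1+3l(l+1)\big)^{-(j+1)/2}\le\tfrac23c_*^{j+1}.$$

Since $\sigma_0\ne0$, the claim holds for tanh. The logistic case follows from $\sigma(t)=(1+\tanh(t/2))/2$.

*Step 2: polynomials on half of a grid.* Let $k\ge1$ and $m\ge2^d(k+1)$. Let $T$ contain at least half of $\mathcal G^d$, where $\mathcal G=\{1/m,\dots,1\}$. We claim that every complex polynomial $\Pi$ of degree at most $k$ in each variable satisfies

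$$\max_{|\xi_1|,\dots,|\xi_d|\le1}|\Pi(\xi)|\le\Theta^k\max_T|\Pi|, \tag{24}$$

where the $\xi_i$ are complex.

First consider one variable and a set $T\subset\mathcal G$ of density at least $2^{-d}$. Taking every $\lfloor(|T|-1)/k\rfloor$th point of $T$ gives $k+1$ points with gaps at least $h=2^{-d}/(4k)$. Lagrange interpolation at these points bounds $|\Pi|$ on the unit disc by $\max_T|\Pi|$ times

$$\sum_{i=0}^k\frac{2^k}{h^k\,i!\,(k-i)!}=\frac{(4/h)^k}{k!}\le(16e\,2^d)^k\le2^{(d+6)k}.$$

Next let $2\le j\le d$, and let $T\subset\mathcal G^j$ have density at least $\rho=2^{j-1-d}$. Among the grid lines in the last direction, a proportion at least $\rho/2$ meet $T$ with density at least $\rho/2\ge2^{-d}$. Apply the one-variable bound on these lines, and then the bound for $j-1$ variables. By induction this gives the factor $2^{(d+6)jk}$. The case $j=d$ is (24).

*Step 3: monomials.* Take a linear form satisfying (5) and divide it by $3K^2$. Since $n\ge2N$, the resulting form $r$ satisfies $|r(w)|\le\|w\|_{C^1}$, and $|r(\varphi_j)|\le\lambda$ for at least half of the indices.

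Let $k=\lfloor\log(1/\lambda)/\log(2\Theta)\rfloor$. If $k=0$, then $\lambda$ is bounded below and the lemma follows from Cauchy's estimate. So assume $k\ge1$. Then $\lambda\le(2\Theta)^{-k}$ and $m\ge2^d(k+1)$. For $\xi\in[0,1]^d$,

$$r\big(\sigma(t_*+\rho_0\,\xi\cdot\zeta)\big)=\sum_{j\ge0}\sigma_j\rho_0^j\,r\big((\xi\cdot\zeta)^j\big).$$

We have $\|(\xi\cdot\zeta)^j\|_{C^1}\le(2d)^j$ and $2d\rho_0=1/(2\Theta)$. So the terms with $j>k$ add up to at most $(2\Theta)^{-k}$.

The sum $\Pi(\xi)$ of the terms with $j\le k$ is therefore bounded by $2(2\Theta)^{-k}$ on half of $\mathcal G^d$. By (24) and Cauchy's estimate, its coefficients are at most $2^{1-k}$ in modulus. The coefficient of $\xi^\alpha$ is

$$\sigma_{|\alpha|}\,\rho_0^{|\alpha|}\,\frac{|\alpha|!}{\alpha!}\,r(\zeta^\alpha).$$

Step 1 now gives $|r(\zeta^\alpha)|\le C^{|\alpha|+1}2^{-k}$ for $|\alpha|\le k$. For $|\alpha|>k$, the same bound follows from $\|\zeta^\alpha\|_{C^1}\le|\alpha|\le4^{|\alpha|}2^{-k}$. With $\gamma_0=\log2/\log(2\Theta)$, we obtain

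$$|r(\zeta^\alpha)|\le C^{|\alpha|+1}\lambda^{\gamma_0}\qquad\text{for all }\alpha. \tag{25}$$

*Step 4: holomorphic functions.* The map $\varsigma$ is an analytic diffeomorphism of $[0,1]$ onto an interval $I$. For some $R>1$ depending on $L$ and $\varrho$, its inverse is holomorphic on the closed Bernstein ellipse of $I$ with parameter $R$, and maps it into $\{\operatorname{dist}(\cdot,[0,1])<\varrho\}$.

Let $T_\alpha$ be the tensor Chebyshev polynomials of $I^d$. By (6),

$$v=\sum_\alpha v_\alpha T_\alpha(\zeta),\qquad|v_\alpha|\le2^dR^{-|\alpha|}\|v\|_\varrho.$$

Markov's inequality gives $\|T_\alpha(\zeta)\|_{C^1}\le C(1+|\alpha|)^2$. So the series converges in $C^1$, and $|r(T_\alpha(\zeta))|\le C(1+|\alpha|)^2$.

The moduli of the monomial coefficients of $T_\alpha$ add up to at most $C^{|\alpha|}$. Hence (25) gives a second bound, $|r(T_\alpha(\zeta))|\le C_3^{|\alpha|+1}\lambda^{\gamma_0}$. Choose $\epsilon\in(0,1]$ with $C_3^\epsilon<R$. The weighted geometric mean of the two bounds is

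$$|r(T_\alpha(\zeta))|\le C\,C_3^{\epsilon|\alpha|}(1+|\alpha|)^2\lambda^{\epsilon\gamma_0}.$$

Summing over $\alpha$ gives $|r(v)|\le C\lambda^\gamma\|v\|_\varrho$, with $\gamma=\epsilon\gamma_0$. ∎

## Annex B

*Proof of Lemma 3.* Let $\chi(y)=\sigma(y+1)-\sigma(y)$. On $|\operatorname{Im}y|\le1$, both $\chi$ and $\chi'$ are $O(e^{-|\operatorname{Re}y|})$. Shifting the contour shows that $\hat\chi(l)=\int\chi(y)e^{-ily}\,dy$ is $O(e^{-|l|})$.

The Fourier transform of $\tanh'$ is $\pi l/\sinh(\pi l/2)$, so $\widehat{\sigma'}$ has no real zero for either activation. Hence $\hat\chi(1)=-i(e^i-1)\widehat{\sigma'}(1)\ne0$. Poisson summation gives

$$\frac1H\sum_{t\in H^{-1}\mathbb Z}e^{-it}\chi(y+t)=e^{iy}\sum_{l\in\mathbb Z}\hat\chi(1+2\pi lH)\,e^{2\pi ilHy}=\hat\chi(1)e^{iy}+O(e^{-H})$$

in $C^1(\mathbb R)$. On $|y|\le\pi dk$, dropping the terms with $|t|>\pi dk+H$ costs a further $O(e^{-H})$ in $C^1$.

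Put $y=\pi\xi\cdot x$. Then $e^{i\pi\xi\cdot x}$ is within $Cke^{-H}$, in $C^1(\overline\Omega)$, of a combination of the $\varphi_j$ whose coefficients have $\ell^1$ norm at most $C(k+H)$. Each anchor is listed $N+1$ times, so a form $r$ satisfying (5) has $|r(\varphi_j)|\le3\lambda$ for every $j$. Apply $r$ to real and imaginary parts, and sum over $\xi$. ∎

*Proof of Lemma 4.* Normalize $\|u\|_{H^s}=1$. Extend $u$ by higher order reflection in each variable in turn, and cut it off inside $(-1/2,3/2)^d$. This defines $\tilde u$ on the torus $(\mathbb R/2\mathbb Z)^d$, with $\|\tilde u\|_{H^s}\le C$. Each reflection acts in one variable, so $\tilde u$ has zero trace on the whole hyperplanes $x_i=0$ and $x_i=1$.

The Fourier partial sum $w\in\mathcal T_k$ of $\tilde u$ satisfies $\|\tilde u-w\|_{H^j}\le Ck^{j-s}$ for $j=0,1$. By the multiplicative trace inequality, $w$ has $L^2$ norm at most $Ck^{1/2-s}$ on each of these hyperplanes.

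Let $\chi_k(t)=\frac1{2k}\sum_{j=1-k}^k\cos\pi jt$. Then $\chi_k(0)=1$, $\chi_k(\pm1)=0$ and $\|\chi_k\|_{L^2}\le Ck^{-1/2}$. Define operators on $\mathcal T_k$ by

$$S_if=f|_{x_i=0}\,\chi_k(x_i)+f|_{x_i=1}\,\chi_k(x_i-1).$$

They commute. They are bounded in $L^2$ uniformly in $k$, because the trace of $f\in\mathcal T_k$ on a coordinate hyperplane has norm at most $Ck^{1/2}\|f\|_{L^2}$. Moreover $\|S_iw\|_{L^2}\le Ck^{-s}$.

The polynomial $v=\prod_i(I-S_i)w$ therefore vanishes on $\partial\Omega$ and satisfies $\|v-w\|_{L^2}\le Ck^{-s}$. Since $v-w\in\mathcal T_k$, we get $\|v-w\|_{H^1}\le Ck^{1-s}$. The bound on the coefficients follows from $\|v\|_{L^2}\le C$ and the Cauchy–Schwarz inequality. ∎
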